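\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Links}{\mathcal{L}}
\newcommand{\Lup}{\mathcal{L}^{\text{up}}}
\newcommand{\Ldown}{\mathcal{L}^{\text{down}}}
\newcommand{\Ladj}{\mathcal{L}^{\text{adj}}}
\newcommand{\xcap}{x^{\text{cap}}}
\newcommand{\fout}{f^{\text{out}}}

\title{Componentwise Monotonicity of Signalized Traffic Networks from a Queueing Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Coogan, Aydin Gol, Arcak, and Belta that their model of a signalized traffic network is componentwise monotone under a small time step assumption. The model, the assumption, and the conclusion are unchanged. One substitution rewrites the update of a link in terms of its discharge limit, its residual queue, and the flows offered to it. The resulting formula is visibly monotone in each of these quantities, and the theorem is read off from it. The proof uses no derivatives and no auxiliary lemmas.
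\end{abstract}

\section{Introduction}
\label{sec:intro}

Formal synthesis of traffic signal controllers depends on fast bounds for reachable sets. For a network model derived from the cell transmission model \cite{Daganzo}, Coogan, Aydin Gol, Arcak, and Belta \cite{CGAB} obtain such bounds from \emph{componentwise monotonicity}. Their main theorem \cite[Theorem 1]{CGAB} assumes that saturation flows are small relative to link capacities. It states that the next queue on a link increases with the present queues on that link and on its upstream and downstream neighbors, and decreases with the queues on the other links leaving the same intersection. This result underlies the temporal logic synthesis in \cite{CGAB} and the predictive controller in \cite{SB}.

The proof in \cite{CGAB} is analytic. It shows that the update map is Lipschitz, and it lists the possible values of the partial derivatives, which exist almost everywhere, in four cases. A separate lemma integrates these derivatives along almost every line segment and recovers the remaining segments by continuity.

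In this paper, we replace all of these steps by one identity, equation \eqref{eq:identity} below. Verifying it requires only comparing a queue with the number of vehicles that may leave it. The identity then gives all the signs at once, for every network and signaling input covered by the original theorem.

Monotonicity of the cell transmission model on a freeway is established in \cite{Gomes}. Further work on \emph{mixed monotonicity} treats discrete-time maps with sign-stable Jacobians \cite{CA} and continuous-time networks with partial blocking at junctions \cite{CAK}, again through the signs of derivatives. Our argument draws on three earlier ideas. The observation that the time step assumption keeps a link from both emptying and blocking its inflow is due to \cite{CGAB}, as is the use of the supply ratios to offset that blocking. Schmitt, Ramesh, and Lygeros \cite[Lemma 2]{SRL} move a state variable inside a minimum to prove monotonicity of a freeway model in cumulative flow coordinates. Finally, updates in which a queue is clipped below or above go back to Lindley's recursion \cite{Lindley} and Moran's dam model \cite{Moran}. Our contribution is to put the network dynamics in such a form, in the original coordinates and with merges and diverges present. We are not aware of an earlier derivative-free proof of the theorem.

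Section \ref{sec:prelim} fixes notation, Section \ref{sec:model} recalls the model, and Section \ref{sec:approach} isolates the difficulty. The proof is in Section \ref{sec:cm}. Section \ref{sec:case} works through two examples, and Section \ref{sec:conclusions} closes the paper.

\section{Preliminaries}
\label{sec:prelim}

Inequalities between vectors hold coordinate by coordinate, and $[\underline{x},\overline{x}]$ is the box $\{x\mid \underline{x}\leq x\leq\overline{x}\}$. The words \emph{increasing} and \emph{decreasing} are meant in the weak sense. An empty sum equals $0$ and an empty minimum equals $+\infty$.

\section{Signalized Traffic Model}
\label{sec:model}

We recall the model of \cite{CGAB}. Let $\Links$ be a finite set of links. Link $\ell$ runs from intersection $\tau(\ell)$ to a different intersection $\eta(\ell)$, with $\tau(\ell)=\emptyset$ if it is an entry to the network. Its upstream, downstream, and adjacent links are collected in the sets
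\begin{align}
\Lup_\ell&=\{k\mid \eta(k)=\tau(\ell)\},\\
\Ldown_\ell&=\{k\mid \tau(k)=\eta(\ell)\}\cup\{\ell\},\\
\Ladj_\ell&=\{k\mid \tau(k)=\tau(\ell)\}\setminus\{\ell\}.
\end{align}
Note that $\ell\in\Ldown_\ell$. Since no link begins where it ends,
\begin{equation}
\label{eq:disjoint}
\Ladj_\ell\cap(\Lup_\ell\cup\Ldown_\ell)=\emptyset.
\end{equation}

Link $\ell$ holds a queue $x_\ell\in[0,\xcap_\ell]$, so the state $x$ lies in $\mathcal{X}=\prod_{\ell}[0,\xcap_\ell]$. The link has a \emph{saturation flow} $c_\ell\geq0$. It sends the fraction $\beta_{\ell k}\geq 0$ of its outflow to link $k$, where the \emph{turn ratio} $\beta_{\ell k}$ vanishes unless $\tau(k)=\eta(\ell)$, and $\sum_k\beta_{\ell k}\leq1$.

A \emph{signaling input} is the set $s\subseteq\Links$ of links that are \emph{actuated}, that is, allowed to discharge. It is drawn from a given family $\mathcal{S}$. Under $s$, each actuated link $j\in\Lup_\ell$ may use the share $\alpha_{j\ell}\geq0$ of the free space on link $\ell$. These \emph{supply ratios} depend on $s$, which we suppress in the notation. They sum to one when some upstream link is actuated, so in all cases
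\begin{equation}
\label{eq:alpha}
\sum_{j\in s\cap\Lup_\ell}\alpha_{j\ell}\leq 1.
\end{equation}

The outflow of link $\ell$ is $\fout_\ell=0$ if $\ell\notin s$, and otherwise
\begin{equation}
\label{eq:out}
\fout_\ell=\min\Big\{x_\ell,\ c_\ell,\ \min_{k:\,\beta_{\ell k}\neq0}\frac{\alpha_{\ell k}}{\beta_{\ell k}}(\xcap_k-x_k)\Big\}.
\end{equation}
Given exogenous arrivals $d[t]\in\mathcal{D}\subset\mathbb{R}^{\Links}$, the state obeys $x[t+1]=F(x[t],s[t],d[t])$, where
\begin{equation}
\label{eq:F}
F_\ell=\min\Big\{\xcap_\ell,\ x_\ell-\fout_\ell+\sum_{j\in\Lup_\ell}\beta_{j\ell}\fout_j+d_\ell\Big\}.
\end{equation}

\section{Problem and Approach}
\label{sec:approach}

The task is to determine, for fixed $s$, how $F_\ell$ responds to each queue. The obstacle is the link's own queue $x_\ell$, which enters \eqref{eq:F} in three ways. It is carried over to the next step, it raises the outflow, and it lowers the inflow. The last two effects oppose the first.

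We therefore work with the \emph{residual queue} $x_\ell-\fout_\ell$, which already combines the first two effects. We express each inflow through the residual queue, and we then divide the residual queue among the inflows according to the supply ratios. This cancels the third effect exactly.

\section{Componentwise Monotonicity of the Model}
\label{sec:cm}

We begin with the definition used in \cite{CGAB}, which adapts one from \cite{KM}.

\begin{definition}
\label{def:cm}
Let $\mathcal{Z}\subseteq\mathbb{R}^n$ and $\mathcal{W}\subseteq\mathbb{R}^m$. A continuous map $f:\mathcal{Z}\times\mathcal{W}\to\mathbb{R}^n$ is \emph{componentwise monotone} with signs $\delta_{ik}\in\{-1,1\}$ if, for each $i$, we have $f_i(z,w)\leq f_i(z',w')$ whenever $w\leq w'$ and $\delta_{ik}z_k\leq\delta_{ik}z'_k$ for all $k$.
\end{definition}

\begin{assum}
\label{assum:step}
For each $s\in\mathcal{S}$, $\ell\in\Links$, and $j\in s$ with $\beta_{j\ell}\neq0$,
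\begin{equation}
\label{eq:step}
\beta_{j\ell}c_j\leq\alpha_{j\ell}(\xcap_\ell-c_\ell).
\end{equation}
\end{assum}

This is \cite[Assumption 2]{CGAB} with the denominator $\alpha_{j\ell}$ cleared, required only of the links that feed $\ell$ under $s$. Saturation flows count vehicles per time step, so \eqref{eq:step} limits the length of the step.

\begin{thm}[{\cite[Theorem 1]{CGAB}}]
\label{thm:main}
Let Assumption \ref{assum:step} hold, and let $s\in\mathcal{S}$ and $\ell\in\Links$. If $d_\ell\leq d'_\ell$ and $x,x'\in\mathcal{X}$ satisfy
\begin{equation}
\label{eq:order}
\begin{aligned}
x_k&\leq x'_k&&\text{for all }k\in\Lup_\ell\cup\Ldown_\ell,\\
x_k&\geq x'_k&&\text{for all }k\in\Ladj_\ell,
\end{aligned}
\end{equation}
then $F_\ell(x,s,d)\leq F_\ell(x',s,d')$. Consequently, $F(\cdot,s,\cdot)$ is componentwise monotone, with $\delta_{\ell k}=-1$ for $k\in\Ladj_\ell$ and $\delta_{\ell k}=1$ otherwise.
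\end{thm}

\begin{proof}
Let $J=\{j\in s\mid\beta_{j\ell}\neq0\}\subseteq\Lup_\ell$. Only these links contribute to the sum in \eqref{eq:F}. We name what is left of each flow when the term containing $x_\ell$ is deleted. The \emph{discharge limit} is $a=0$ if $\ell\notin s$, and otherwise
\[
a=\min\Big\{c_\ell,\ \min_{k:\,\beta_{\ell k}\neq0}\frac{\alpha_{\ell k}}{\beta_{\ell k}}(\xcap_k-x_k)\Big\}.
\]
The \emph{offered flow} from $j\in J$ is
\[
b_j=\beta_{j\ell}\min\Big\{x_j,\ c_j,\ \min_{k\in\Ladj_\ell:\,\beta_{jk}\neq0}\frac{\alpha_{jk}}{\beta_{jk}}(\xcap_k-x_k)\Big\}.
\]
Every link other than $\ell$ that $j$ feeds lies in $\Ladj_\ell$. Thus, by \eqref{eq:out}, the residual queue and the inflows are
\begin{align}
\label{eq:r}
r\triangleq x_\ell-\fout_\ell&=\max\{x_\ell-a,\ 0\},\\
\label{eq:in}
\beta_{j\ell}\fout_j&=\min\{b_j,\ \alpha_{j\ell}(\xcap_\ell-x_\ell)\}.
\end{align}

We may replace $x_\ell$ by $a+r=\max\{x_\ell,a\}$ in \eqref{eq:in}. Indeed, if the two differ, then $x_\ell<a\leq c_\ell$. Since $b_j\leq\beta_{j\ell}c_j\leq\alpha_{j\ell}(\xcap_\ell-c_\ell)$ by \eqref{eq:step}, the minimum then equals $b_j$ both before and after the replacement. Making the replacement and adding $\alpha_{j\ell}r$ to both sides gives
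\[
\alpha_{j\ell}r+\beta_{j\ell}\fout_j=\min\{\alpha_{j\ell}r+b_j,\ \alpha_{j\ell}(\xcap_\ell-a)\}.
\]
Let $\lambda=1-\sum_{j\in J}\alpha_{j\ell}$, which is nonnegative by \eqref{eq:alpha}. Summing over $J$ and substituting in \eqref{eq:F}, we obtain
\begin{multline}
\label{eq:identity}
F_\ell=\min\Big\{\xcap_\ell,\ d_\ell+\lambda r\\
+\sum_{j\in J}\min\{\alpha_{j\ell}r+b_j,\ \alpha_{j\ell}(\xcap_\ell-a)\}\Big\}.
\end{multline}

Now pass from $(x,d)$ to $(x',d')$. By \eqref{eq:order}, the downstream queues increase, so $a$ decreases. As $x_\ell$ also increases, $r$ increases by \eqref{eq:r}. The upstream queues increase and the adjacent queues decrease, so each $b_j$ increases. Hence every term in \eqref{eq:identity} increases, and so does $F_\ell$. The last assertion follows from \eqref{eq:disjoint} and the continuity of $F$.
\end{proof}

\begin{rem}
No configuration needs separate treatment. A red light on link $\ell$ gives $a=0$. If no actuated link feeds $\ell$, then $J=\emptyset$ and $\lambda=1$. On a cycle of length two, a queue $x_j$ may appear in both $a$ and $b_j$, and both appearances move $F_\ell$ in the same direction. Queues not mentioned in \eqref{eq:order} do not appear at all.
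\end{rem}

The reachability bound on which the finite abstraction of \cite{CGAB} is built follows directly.

\begin{corollary}
\label{cor:reach}
Let Assumption \ref{assum:step} hold, and let $s\in\mathcal{S}$, $\ell\in\Links$, and $[\underline{x},\overline{x}]\subseteq\mathcal{X}$. Form $\underline{\xi}^\ell$ from $\underline{x}$, and $\overline{\xi}^\ell$ from $\overline{x}$, by exchanging $\underline{x}_k$ and $\overline{x}_k$ for each $k\in\Ladj_\ell$. Then, for all $x\in[\underline{x},\overline{x}]$ and $d\in[\underline{d},\overline{d}]$,
\begin{equation}
F_\ell(\underline{\xi}^\ell,s,\underline{d})\leq F_\ell(x,s,d)\leq F_\ell(\overline{\xi}^\ell,s,\overline{d}).
\end{equation}
\end{corollary}

\begin{proof}
The pairs $(\underline{\xi}^\ell,x)$ and $(x,\overline{\xi}^\ell)$ both satisfy \eqref{eq:order}, so Theorem \ref{thm:main} applies to each.
\end{proof}

When $\mathcal{D}$ is covered by finitely many boxes, applying this bound to each of them gives \cite[Corollary 1]{CGAB}.

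\section{Case Study}
\label{sec:case}

We first evaluate \eqref{eq:identity} on link 2 of the corridor studied in \cite[Section VIII]{CGAB}. Suppose this link is actuated together with the cross streets 5 and 6 that feed it. The relevant parameters are $\xcap_2=\xcap_3=50$, $c_2=20$, $c_5=c_6=10$, $\alpha_{23}=1$, $\beta_{23}=\beta_{52}=\beta_{62}=\alpha_{52}=\alpha_{62}=1/2$, and $d_2=0$. For both cross streets, \eqref{eq:step} reads $5\leq15$. We have $\lambda=0$, $a=\min\{20,\,100-2x_3\}$, $r=\max\{x_2-a,\,0\}$, and
\[
F_2=\frac12\sum_{j\in\{5,6\}}\min\{r+x_j,\ r+10,\ 50-a\}.
\]
By inspection, this is increasing in $x_2$, $x_3$, $x_5$, and $x_6$.

Next we show that Assumption \ref{assum:step} cannot be dropped. Take two actuated links in series with common capacity $C$ and $0<c_1,c_2<C$. Link 1 is an entry and feeds link 2 with $\alpha_{12}=\beta_{12}=1$, link 2 discharges out of the network, and $d=0$. Then
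\[
F_2(x_1,x_2)=\max\{x_2-c_2,\,0\}+\min\{x_1,\,c_1,\,C-x_2\},
\]
and \eqref{eq:step} reads $c_1+c_2\leq C$. If this fails, then
\begin{align*}
F_2(C,0)=c_1&>C-c_2=F_2(C,c_2),\\
F_2(0,0)=0&<C-c_2=F_2(0,C),
\end{align*}
so neither choice of $\delta_{22}$ satisfies Definition \ref{def:cm}. This network is therefore componentwise monotone exactly when Assumption \ref{assum:step} holds.

\section{Conclusions}
\label{sec:conclusions}

Under the time step assumption of \cite{CGAB}, we have written each link update as the expression \eqref{eq:identity}, which increases with the residual queue, the offered flows, and the exogenous arrivals, and decreases with the discharge limit. Componentwise monotonicity and the two-point reachability bound follow by inspection. The assumption is used once, to replace $x_\ell$ by $\max\{x_\ell,a\}$ in the inflows.

\begin{thebibliography}{10}

\bibitem{Daganzo}
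C.~F. Daganzo, ``The cell transmission model: A dynamic representation of highway traffic consistent with the hydrodynamic theory,'' \emph{Transportation Research Part B}, vol.~28, no.~4, pp.~269--287, 1994.

\bibitem{CGAB}
S.~Coogan, E.~Aydin Gol, M.~Arcak, and C.~Belta, ``Traffic network control from temporal logic specifications,'' \emph{IEEE Transactions on Control of Network Systems}, vol.~3, no.~2, pp.~162--172, 2016. Numbering follows arXiv:1408.1437.

\bibitem{SB}
S.~Sadraddini and C.~Belta, ``A provably correct MPC approach to safety control of urban traffic networks,'' arXiv:1602.01028, 2016.

\bibitem{Gomes}
G.~Gomes, R.~Horowitz, A.~A. Kurzhanskiy, P.~Varaiya, and J.~Kwon, ``Behavior of the cell transmission model and effectiveness of ramp metering,'' \emph{Transportation Research Part C}, vol.~16, no.~4, pp.~485--513, 2008.

\bibitem{CA}
S.~Coogan and M.~Arcak, ``Efficient finite abstraction of mixed monotone systems,'' in \emph{Proceedings of the 18th International Conference on Hybrid Systems: Computation and Control}, pp.~58--67, 2015.

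\bibitem{CAK}
S.~Coogan, M.~Arcak, and A.~A. Kurzhanskiy, ``Mixed monotonicity of partial first-in-first-out traffic flow models,'' arXiv:1511.05081, 2015.

\bibitem{SRL}
M.~Schmitt, C.~Ramesh, and J.~Lygeros, ``Sufficient optimality conditions for distributed, non-predictive ramp metering in the monotonic cell transmission model,'' arXiv:1611.06766, 2016.

\bibitem{Lindley}
D.~V. Lindley, ``The theory of queues with a single server,'' \emph{Proceedings of the Cambridge Philosophical Society}, vol.~48, no.~2, pp.~277--289, 1952.

\bibitem{Moran}
P.~A.~P. Moran, ``A probability theory of dams and storage systems,'' \emph{Australian Journal of Applied Science}, vol.~5, pp.~116--124, 1954.

\bibitem{KM}
M.~R.~S. Kulenovi\'c and O.~Merino, ``A global attractivity result for maps with invariant boxes,'' \emph{Discrete and Continuous Dynamical Systems, Series B}, vol.~6, no.~1, pp.~97--110, 2006.

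\end{thebibliography}

\end{document}
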